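\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amssymb,amsmath,cite}

\newcommand{\one}{\mathbf{1}}
\newcommand{\mT}{^{\mathrm{T}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\stmt}[1]{\par\smallskip\textbf{#1}}
\newcommand{\pf}{\par\textit{Proof.} }
\newcommand{\eop}{\hfill$\square$\par\smallskip}

\begin{document}

\title{\bf On the Overshoot of Passive Agents:\\ Sharp Bounds and a Remedy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to absolute constants and for all gains, the largest state reached in Yucelen's active--passive network when it starts at rest and receives $m$ constant inputs in $[-1,1]$, counted with multiplicity. For fixed gains, the worst case over connected, undirected, unweighted graphs with $n$ agents has order $n^{1/4}$ if $m=1$ and order $\sqrt{mn}$ if $2\le m\le n$. We then give a modified protocol that uses the same messages, has the same limit, and admits a peak bound independent of $n$.
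\end{abstract}

\subsection{Preliminaries}

Integral action is a standard means of making a network agree on the average of its inputs \cite{fyl,kia}, and it still works when only some of the agents have inputs \cite{yucelen}. This note concerns what the remaining agents do before agreement is reached.

All graphs are connected, undirected, and unweighted, with $n\ge2$ nodes. The \textit{Laplacian} is $L$ and its pseudoinverse is $L^\dagger$, so that $LL^\dagger=\Pi\triangleq I-\one\one\mT/n$. We write $e_i$ for a coordinate vector, $\|\cdot\|$ for the Euclidean norm, and $\|v\|_M^2\triangleq v^*Mv$. The relation $X\lesssim Y$ means $X\le CY$ with an \textit{absolute} constant $C$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. The imaginary unit is $\imath$.

A hat denotes the Laplace transform. If $f:[0,\infty)\to\mathbb{R}$ is bounded and continuous and $\hat f$ is rational, then for every $s>0$,
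\begin{equation}
|s\hat f(s)|\le\sup_{t\ge0}|f(t)|\le\frac1\pi\int_0^\infty|\hat f(\imath\omega)|\dd\omega. \label{inv}
\end{equation}
The first inequality holds because $s\hat f(s)$ is an average of $f$. The second is Fourier inversion, since a finite right side excludes poles on the imaginary axis.

We need two facts about graphs. The first is a spectral measure bound of the type studied in \cite{lyons}, and the second is a form of the maximum principle.

\stmt{Lemma 1.} Fix a node $i$. For $\lambda\in2^{\mathbb Z}$, let $w_\lambda$ be the projection of $e_i$ onto the eigenspaces of $L$ with eigenvalues in $(\lambda/2,\lambda]$. Then
\begin{equation}
e_i=\frac{\one}{n}+\sum_{\lambda\ge1/(4n^2)}w_\lambda,\qquad \|w_\lambda\|^2\le2\sqrt\lambda. \label{bands}
\end{equation}

\pf Let $v\perp\one$ be real, and let $u$ be its positive part. Join a maximum of $u$ to a zero of $u$ by a simple path. Summing $|u_j^2-u_l^2|=|u_j-u_l|(u_j+u_l)$ over the edges of this path and using the Cauchy--Schwarz inequality gives $\|u\|_\infty^2\le2\|v\|\,\|v\|_L$. The same applies to $-v$, so
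\[
\|v\|_\infty^2\le2\|v\|\,\|v\|_L .
\]
For a unit eigenvector with eigenvalue $\mu>0$, this yields $1/n\le2\sqrt\mu$. For $v=w_\lambda$, whose $i$th entry is $\|w_\lambda\|^2$, it yields $\|w_\lambda\|^4\le2\sqrt\lambda\,\|w_\lambda\|^2$. \eop

\stmt{Lemma 2.} Let $\re s\ge0$ and $u\in\mathbb C^n$, and suppose that $(sI+L)u$ vanishes outside a node $o$. Then every node $i$ is joined to $o$ by a simple path on which $|u|\ge|u_i|$.

\pf If $j\ne o$ has degree $d_j$, then $d_j|u_j|\le|s+d_j||u_j|\le\sum_{l\sim j}|u_l|$, that is, $(L|u|)_j\le0$. Let $S$ be the component of $\{j:|u_j|\ge|u_i|\}$ that contains $i$. If $o\notin S$, then $\sum_{j\in S}(L|u|)_j\le0$. But this sum equals the sum of the positive numbers $|u_j|-|u_l|$ over the edges leaving $S$, and at least one such edge exists. \eop

\subsection{Problem Formulation}

With gains $\alpha,\gamma>0$, the protocol of \cite{yucelen} is
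\begin{align}
\dot x_i&=-\alpha(Lx)_i+(L\xi)_i-\alpha\sum_{i\sim h}(x_i-c_h), \label{p1}\\
\dot\xi_i&=-\gamma(Lx)_i, \label{p2}
\end{align}
where the sum runs over the $k_i$ constant inputs $c_h$ applied to agent $i$. The agent is \textit{active} if $k_i\ge1$ and \textit{passive} if $k_i=0$. Put $m\triangleq\sum_ik_i\ge1$, so an input applied to several agents is counted once for each of them. We assume $|c_h|\le1$ throughout.

Let $K\triangleq\operatorname{diag}(k_i)$, $F\triangleq L+K$, and $b_i\triangleq\sum_{i\sim h}c_h$. Taking $\alpha t$ as the time and $\xi/\sqrt\gamma$ as the integral variable turns (\ref{p1}) and (\ref{p2}) into
\begin{equation}
\dot x=-Fx+gL\xi+b,\quad \dot\xi=-gLx,\quad g\triangleq\frac{\sqrt\gamma}{\alpha}. \label{sys}
\end{equation}
This system has an equilibrium $(\epsilon\one,\xi^\star)$, where $\epsilon\triangleq\one\mT b/m$ is the average input. The Lyapunov argument of \cite{yucelen} gives
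\begin{equation}
\tfrac{\mathrm d}{\mathrm dt}\bigl(\|x-\epsilon\one\|^2+\|\xi-\xi^\star\|^2\bigr)=-2\|x-\epsilon\one\|_F^2, \label{lyap}
\end{equation}
and hence $x(t)\to\epsilon\one$. We ask how far an agent can stray from the range of the inputs in the meantime.

\stmt{Definition 1.} The \textit{peak} of a network is $\sup_{t\ge0}\|x(t)\|_\infty$ for the solution with $x(0)=\xi(0)=0$.

\stmt{Definition 2.} The \textit{worst-case peak} $P(n,m,g)$ is the supremum of the peak of (\ref{sys}) over all graphs with $n$ nodes and all placements and values of the $m$ inputs.
\smallskip

By linearity, $P$ is also the worst displacement of an agent when a network at equilibrium sees each input jump by at most one. Taking all inputs equal to one shows that $P\ge1$. Without integral action ($g=0$), no state leaves $[-1,1]$. For $g=1$, identity (\ref{lyap}) yields $P\lesssim\sqrt n$ if $m=1$ and $P\lesssim mn^{3/2}$ in general. Theorem 1 shows that the true orders are $n^{1/4}$ and, for $2\le m\le n$, $\sqrt{mn}$.

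Later work on active--passive networks allows changing roles, varying inputs, and corrupted measurements, and bounds the error in the Euclidean norm \cite{peterson,arabi,chung}. System (\ref{sys}) is also the optimization dynamics of \cite{wang} with quadratic costs that vanish at the passive agents. For related dynamics, $\mathcal H_2$ norms are computed in \cite{simpson} and overshoot is measured in simulations in \cite{droge}. The closest results in the maximum norm that we know of are the size-independent transient bounds for serial consensus \cite{hansson}, which corresponds to $K=0$ and $g<1/2$, and the failure of $\ell^\infty$-contractivity for bi-Laplacians \cite{gregorio}. We are not aware of an earlier determination of the order of $P$.

From now on, solutions start at rest unless stated otherwise. The transform of $\dot x$ is then
\begin{equation}
H(s)\triangleq s\hat x(s)=\bigl(sI+F+g^2L^2/s\bigr)^{-1}b. \label{H}
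\end{equation}
If a path with at most $N$ nodes joins $i$ to an active agent, then the Cauchy--Schwarz inequality gives
\begin{equation}
|v_i|\le\sqrt N\,\|v\|_F,\qquad v\in\mathbb C^n. \label{path}
\end{equation}
Taking $N=n$, and using $|b_i|\le k_i$ for the last bound, we get
\begin{equation}
\begin{gathered}
\|v\|_\infty\le\sqrt n\,\|v\|_F,\qquad \|v\|\le n\|v\|_F,\\
|b\mT v|\le\sqrt m\,\|v\|_F .
\end{gathered}\label{basic}
\end{equation}

\subsection{Overshoot Analysis}

We first apply the Lyapunov function to the adjoint system. Let $A$ be the system matrix of (\ref{sys}), so that $(\dot x,\dot\xi)=e^{At}(b,0)$ and $A+A\mT=\operatorname{diag}(-2F,0)$. For $w,z\in\mathbb R^n$, put $(u,v)=e^{A\mT t}(w,z)$. Then $w\mT\dot x+z\mT\dot\xi=b\mT u$, and
\[
(b\mT u)^2\le m\|u\|_F^2=-\tfrac m2\tfrac{\mathrm d}{\mathrm dt}\bigl(\|u\|^2+\|v\|^2\bigr).
\]
Integration gives
\begin{equation}
\int_0^\infty(w\mT\dot x+z\mT\dot\xi)^2\dd t\le\frac m2\bigl(\|w\|^2+\|z\|^2\bigr). \label{gram}
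\end{equation}
This estimate suffices when $g$ is not small.

\stmt{Lemma 3.} For all $g>0$, $P(n,m,g)\lesssim1+\sqrt{mn/g}$ and $P(n,1,g)\lesssim1+(n/g)^{1/4}$.

\pf Let $\bar x=\one\mT x/n$ and $\Delta=\sup_t\|\Pi x\|_\infty$. Since
\[
n\dot{\bar x}=-m\bar x+\one\mT b-\one\mT K\Pi x,
\]
we have $|\bar x|\le1+\Delta$. The peak is therefore at most $1+2\Delta$.

Fix $i$ and put $f_\lambda=w_\lambda\mT x$, so that $(\Pi x)_i=\sum_\lambda f_\lambda$. By (\ref{sys}), $f_\lambda=-g^{-1}(L^\dagger w_\lambda)\mT\dot\xi$. Thus (\ref{gram}) bounds the integrals of both $f_\lambda^2$ and $\dot f_\lambda^2$. As $f_\lambda(0)=0$,
\begin{equation}
f_\lambda(t)^2\le2\!\int_0^\infty\!|f_\lambda\dot f_\lambda|\le\frac mg\|w_\lambda\|\|L^\dagger w_\lambda\|\le\frac{4m}{g\sqrt\lambda}. \label{fl}
\end{equation}
Summing the square roots over the powers of two $\lambda\ge1/(4n^2)$ gives $\Delta\lesssim\sqrt{mn/g}$.

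If $m=1$, we may take $\xi^\star=0$ in (\ref{lyap}). Then $\|x-\epsilon\one\|\le\sqrt n$, and so $|f_\lambda|\le\sqrt{2n}\,\lambda^{1/4}$. Using this for $\lambda\le1/(gn)$ and (\ref{fl}) for larger $\lambda$ gives $\Delta\lesssim(n/g)^{1/4}$. \eop

These bounds deteriorate as $g\to0$. To remove that defect, we compare the slow part of the motion with a gradient flow.

\stmt{Lemma 4.} For all $g>0$, $P(n,m,g)\lesssim\sqrt{mn}$.

\pf Define $u$ and $y$ by
\begin{align*}
F\dot u&=-g^2L^2u, & u(0)&=F^{-1}b,\\
n^2\dot y&=u-y, & y(0)&=0.
\end{align*}
The norm $\|u\|_F$ is nonincreasing, and it starts at no more than $\sqrt m$ by (\ref{basic}). Hence $\|y\|_F\le\sqrt m$ and $\|y\|_\infty\le\sqrt{mn}$. Moreover,
\[
s\hat y=\frac{H_0}{1+n^2s},\qquad H_0\triangleq(F+g^2L^2/s)^{-1}b.
\]
We apply (\ref{inv}) to $x_i-y_i$.

Let $s=\imath\omega$ with $\omega>0$. The matrices inverted in $H$ and $H_0$ both have Hermitian part $F$, so (\ref{basic}) gives $\|H\|_F,\|H_0\|_F\le\sqrt m$. In the same way, the identity
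\[
(sI+F+g^2L^2/s)(H-H_0)=-sH_0
\]
gives $\|H-H_0\|_F\le\omega n^2\sqrt m$. It follows that
\[
|\hat x_i-\hat y_i|\le2n^2\sqrt{mn},\qquad |\hat y_i|\le\frac{\sqrt{mn}}{n^2\omega^2}.
\]
We use the first bound for $\omega\le n^{-2}$ and the second for $\omega\ge n^{-2}$. It remains to prove
\begin{equation}
\int_{n^{-2}}^\infty|H_i(\imath\omega)|\frac{\dd\omega}{\omega}\lesssim\sqrt{mn}. \label{goal}
\end{equation}

By (\ref{gram}), Plancherel's theorem, and the Cauchy--Schwarz inequality, every $w\in\mathbb R^n$ and $\sigma>0$ satisfy
\begin{equation}
\int_\sigma^\infty|w\mT H(\imath\omega)|\frac{\dd\omega}{\omega}\lesssim\sqrt{m/\sigma}\,\|w\|. \label{tail}
\end{equation}
Decompose $e_i$ as in (\ref{bands}). By (\ref{tail}), the term $\one/n$ contributes $\lesssim\sqrt{mn}$ to (\ref{goal}). For $w_\lambda$, use (\ref{tail}) with $\sigma=4\lambda$, and on $[n^{-2},4\lambda]$ use
\[
|w_\lambda\mT H|\le\|w_\lambda\|_{L^\dagger}\|H\|_L\le2\sqrt m\,\lambda^{-1/4}.
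\]
The contribution of $w_\lambda$ is thus
\[
\lesssim\sqrt m\,\lambda^{-1/4}\bigl(1+\ln(4n^2\lambda)\bigr).
\]
Summing over $\lambda$ proves (\ref{goal}). \eop

With a single input, a small gain does reduce the worst-case peak. The proof uses the factorization into two diffusions that underlies serial consensus \cite{hansson}.

\stmt{Lemma 5.} If $0<g\le1/4$, then $P(n,1,g)\lesssim1+(g^2n)^{1/4}$.

\pf Let $o$ be the active agent. By linearity, we may assume that its input is $1$. Put $d=\sqrt{1-4g^2}\ge\sqrt3/2$, $a_1=(1+d)/2$, and $a_2=(1-d)/2$. Then $a_1a_2=g^2$ and
\begin{align*}
\phi(s,\mu)&\triangleq\frac1{s+\mu+g^2\mu^2/s}=\frac{s}{(s+a_1\mu)(s+a_2\mu)}\\
&=\frac1d\Bigl(\frac1{s/a_1+\mu}-\frac1{s/a_2+\mu}\Bigr).
\end{align*}
For $j=1,2$, let $R_j=d^{-1}(sI/a_j+L)^{-1}e_o$ and $r_j=e_o\mT R_j$. Let $E(s)=r_1-r_2=e_o\mT\phi(s,L)e_o$. From (\ref{H}),
\[
H=\rho\,(R_1-R_2),\qquad \rho\triangleq1-H_o=\frac1{1+E}.
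\]
For $\re s\ge0$, $s\ne0$, we have $\re E\ge0$, so $|\rho|\le1$ and $\re\rho>0$. For real $\sigma>0$, $E(\sigma)/\sigma$ is decreasing, and the zero eigenvalue of $L$ gives $E(\sigma)\ge1/(n\sigma)$.

We compare $x$ with the solution of
\[
\dot y=-a_1Ly+(a_1/d)(1-y_o)e_o,\qquad y(0)=0,
\]
whose entries stay in $[0,1]$. Here $Y\triangleq s\hat y=\rho_0R_1$, where $\rho_0\triangleq1-Y_o=1/(1+r_1)$. Write
\[
W\triangleq H-Y=U-V,\quad U\triangleq(\rho-\rho_0)R_1,\quad V\triangleq\rho R_2.
\]
In the first three steps, $s=\imath\omega$ with $\omega>0$.

\textit{Step 1: the energy of $W$.} We have $(sI+L+g^2L^2/s)H=\rho e_o$. Multiplying by $H^*$ and taking real parts gives $\|H\|_L^2=\re\rho-|\rho|^2$. Hence $\|\one-H\|_F^2\le|\rho|$. Likewise, $\|\one-Y\|_F^2\le|\rho_0|/d$.

Let $S=d^{-1}e_o\mT(\omega^2I/a_1^2+L^2)^{-1/2}e_o$. Then $|r_1|,|r_2|\le S$, since $a_2<a_1$. The numbers $(\imath\omega/a_1+\mu)^{-1}$, $\mu\ge0$, lie in the closed fourth quadrant, so $|1+r_1|\ge(1+S)/\sqrt2$. Therefore $|\rho_0|\le2\sqrt2\,|\rho|$, and
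\begin{equation}
\|W\|_F\lesssim|\rho|^{1/2}. \label{s1}
\end{equation}

\textit{Step 2: the size of $V$.} For $\mu\ge0$,
\[
\frac1{|\imath\omega/a_2+\mu|^2}\le\frac2{(\omega/a_1+\mu)(\omega/a_2+\mu)}=\frac{2g^2}\omega\phi(\omega,\mu).
\]
Consequently, with $E$ evaluated at the real point $\omega$,
\begin{equation}
\|V\|^2\lesssim|\rho|^2g^2E(\omega)/\omega. \label{s2}
\end{equation}

\textit{Step 3: a pointwise bound.} We claim that
\begin{equation}
\|W\|_\infty\le4\sqrt{\|W\|_F\|V\|}. \label{s3}
\end{equation}
Lemma 2 applies to both $U$ and $V$. Also, $W_o=\rho_0-\rho=-\rho_0V_o$ and $|\rho_0|\le1$. Thus $\|U\|_\infty=|U_o|\le2\|V\|$, and $\|W\|_\infty\le3\|V\|$. This proves (\ref{s3}) if $\|V\|\le\|W\|_F$.

Otherwise, assume $W\neq0$ and let $N=\lceil\|V\|/\|W\|_F\rceil$. If a path with at most $N$ nodes joins $i$ to $o$, then $|W_i|\le\sqrt N\|W\|_F$ by (\ref{path}). If not, the two paths given by Lemma 2 both have more than $N$ nodes. The path for $V$ shows that $|V_i|\le\|V\|/\sqrt N$. Among the last $N$ nodes of the path for $U$, which ends at $o$, some node $l$ has $|V_l|\le\|V\|/\sqrt N$. Hence
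\[
|U_i|\le|U_l|\le|W_l|+|V_l|\le\sqrt N\|W\|_F+\|V\|/\sqrt N.
\]
In either case $|W_i|\le\sqrt N\|W\|_F+2\|V\|/\sqrt N$, which proves (\ref{s3}).

\textit{Step 4: summation over frequencies.} By (\ref{s1})--(\ref{s3}),
\[
\|W(\imath\omega)\|_\infty\lesssim|\rho(\imath\omega)|^{3/4}\bigl(g^2E(\omega)/\omega\bigr)^{1/4}.
\]
We average $|\rho|^{3/4}$ by the classical argument for functions with positive real part \cite{duren}. The function $\rho^{3/4}$ is bounded and analytic for $\re s>0$, and $\re(\rho^{3/4})\ge\cos(3\pi/8)|\rho|^{3/4}$. Poisson's formula at $\sigma>0$ therefore gives
\[
\int_\sigma^{2\sigma}|\rho(\imath\omega)|^{3/4}\frac{\dd\omega}\omega\lesssim\rho(\sigma)^{3/4}=(1+E(\sigma))^{-3/4}.
\]
Using the two properties of $E(\sigma)$ noted above, we obtain
\begin{align*}
\int_\sigma^{2\sigma}\|W(\imath\omega)\|_\infty\frac{\dd\omega}\omega
&\lesssim(g^2/\sigma)^{1/4}(1+E(\sigma))^{-1/2}\\
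&\le(g^2/\sigma)^{1/4}\min\{1,\sqrt{n\sigma}\}.
\end{align*}
For $\sigma=2^j/n$, the last expression is $2^{-|j|/4}(g^2n)^{1/4}$. Summing over $j\in\mathbb Z$ and applying (\ref{inv}) yields $\sup_t\|x-y\|_\infty\lesssim(g^2n)^{1/4}$. \eop

We turn to lower bounds. For real $s>0$, $H(s)$ minimizes
\[
\sum_i\sum_{i\sim h}(v_i-c_h)^2+s\|v\|^2+\|v\|_L^2+\frac{g^2}s\|Lv\|^2 .
\]
The last term penalizes bending, so a chain of passive agents tends to move like a stiff rod. The examples below use this rod as a lever, with the active agents close to the fulcrum.

Let $\bar g=\max\{1,g\}$, and let $\tau$ be an upper bound for the induced norm $\|L^\dagger\|_\infty$. Put
\[
s=g^2/(\bar g\tau),\qquad \Phi=(sI+L+g^2L^2/s)^{-1}.
\]
Suppose that, for some scalar $E$,
\begin{equation}
Kb=b\ne0,\qquad K\Phi b=Eb. \label{sym}
\end{equation}
Then $H(s)=\Phi b/(1+E)$, and
\begin{equation}
0\le E=\frac{b\mT\Phi b}{\|b\|^2}\le\frac{(\one\mT b)^2}{ns\|b\|^2}+\frac{\|L^\dagger b\|^2}{\bar g\tau\|b\|^2}. \label{Eb}
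\end{equation}
Furthermore,
\[
(L^\dagger)^2b=(1+E)\bigl(s(L^\dagger)^2+L^\dagger+g^2\Pi/s\bigr)H(s).
\]
The matrix in parentheses has induced norm at most $s\tau^2+\tau+2g^2/s\le4\bar g\tau$. By (\ref{inv}),
\begin{equation}
\sup_t\|x(t)\|_\infty\ge\|H(s)\|_\infty\ge\frac{\|(L^\dagger)^2b\|_\infty}{4\bar g\tau(1+E)}. \label{low}
\end{equation}

These quantities are explicit on a tree with root $0$. Let $j\neq0$ have parent $j'$, and let $T_j$ consist of $j$ and its descendants. If $z=L^\dagger v$, then summing $Lz=\Pi v$ over $T_j$ gives
\begin{equation}
z_j-z_{j'}=\sum_{l\in T_j}(\Pi v)_l. \label{flow}
\end{equation}
If the depth is at most $D$ and $|T_j|\le N$ for all $j\neq0$, then $|z_j-z_0|\le2DN\|v\|_\infty$. Since $z$ has mean zero, we may take $\tau=4DN$.

\stmt{Lemma 6.} If $2\le m\le n$, then $P(n,m,g)\gtrsim\sqrt{mn/\bar g}$.

\pf Since $P\ge1$, we may assume that $mn/\bar g$, and hence $n$, exceeds a large absolute constant. Put
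\[
\ell=\lfloor n/8\rfloor,\quad q=\lceil m/8\rceil,\quad r=\bigl\lceil\sqrt{\bar gn/m}\,\bigr\rceil .
\]
Then $2q\le m$, $r\asymp\sqrt{\bar gn/m}$, and $r\le\ell/2$.

Take a path with nodes $-\ell,\dots,\ell$. Attach $q$ leaves to node $r$, each with one input $1$, and $q$ leaves to node $-r$, each with one input $-1$. Attach all remaining nodes to node $0$ as leaves. Give the remaining $m-2q$ inputs the value $0$, and place them on node $0$ and its leaves. If $m\le3n/4$, they fit on distinct agents.

The vector $\Phi b$ is constant on each group of $q$ leaves. It is odd under the reflection of the tree, so it vanishes on node $0$ and its leaves. Thus (\ref{sym}) holds.

By (\ref{flow}), the odd vector $z=L^\dagger b$ satisfies $z_i=q\min\{i,r\}$ for $0\le i\le\ell$, and it equals $qr+1$ on the leaves of $r$. Hence $\|z\|^2\le4nq^2r^2$. Take $\tau=4n^2$. As $\one\mT b=0$ and $\|b\|^2=2q$, (\ref{Eb}) gives $E\le qr^2/(2\bar gn)\lesssim1$. For $u=L^\dagger z$, a second use of (\ref{flow}) gives
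\[
u_\ell-u_0\ge\sum_{i=1}^\ell iz_i\ge qr\ell^2/4.
\]
By (\ref{low}), the peak is $\gtrsim qr/\bar g\asymp\sqrt{mn/\bar g}$. \eop

With one input there is no opposing input to supply a fulcrum, but the inertia of many passive agents can replace it.

\stmt{Lemma 7.} $P(n,1,g)\gtrsim Q\triangleq(ng^2/\bar g^3)^{1/4}$.

\pf Again we may assume that $Q$ exceeds a large absolute constant. Put $\ell=\lceil\bar gQ^2\rceil$ and $r=\lceil\bar gQ\rceil$. Since $n\ge\bar gQ^4$,
\[
r\le\ell/2,\qquad \ell/n\le2/Q^2,\qquad \ell^2/n\le4r/Q .
\]
Take a path with nodes $0,\dots,\ell$, attach all other nodes to node $0$ as leaves, and apply the input $1$ to node $r$. Then $b=e_r$ and (\ref{sym}) holds. We may take $\tau=4\ell^2$, which gives $s\asymp1/n$.

Let $z=L^\dagger b$. By (\ref{flow}), $z_j-z_0=-1/n$ on the leaves of $0$, and
\[
-\ell^2/n\le z_i-z_0-\min\{i,r\}\le0,\qquad 1\le i\le\ell.
\]
In particular, $|z_i-z_0|\le r$. Since $z$ has mean zero,
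\[
\|z\|^2\le\|z-z_0\one\|^2\le\ell r^2+1,\qquad |z_0|\le\frac{\ell r+1}n\le\frac{4r}{Q^2}.
\]
Thus (\ref{Eb}) gives $E\lesssim1+r^2/(\bar g\ell)\lesssim1$. For large $Q$, we also have $z_i\ge\min\{i,r\}-r/8$ on the path. Hence $u=L^\dagger z$ satisfies
\[
u_\ell-u_0=\sum_{i=1}^\ell iz_i\ge r\ell^2/8.
\]
By (\ref{low}), the peak is $\gtrsim r/\bar g\ge Q$. \eop

The upper and lower bounds match for every choice of gains.

\stmt{Theorem 1.} Consider (\ref{p1}) and (\ref{p2}) on connected, undirected, unweighted graphs with $n\ge2$ agents, started at rest, with $m$ constant inputs in $[-1,1]$. For all $g=\sqrt\gamma/\alpha>0$,
\begin{equation}
P(n,1,g)\asymp1+\bigl(n\min\{g^2,g^{-1}\}\bigr)^{1/4}, \label{main1}
\end{equation}
and, for $2\le m\le n$,
\begin{equation}
P(n,m,g)\asymp1+\bigl(mn\min\{1,g^{-1}\}\bigr)^{1/2}. \label{main2}
\end{equation}
The constants are absolute. Both orders are attained on trees, with at most one input per agent whenever $m\le3n/4$.

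\pf The upper bound in (\ref{main1}) is Lemma 5 for $g\le1/4$ and Lemma 3 for $g\ge1/4$. The upper bound in (\ref{main2}) is Lemma 4 for $g\le1$ and Lemma 3 for $g\ge1$. The lower bounds follow from $P\ge1$ and Lemmas 6 and 7, since $g^2/\bar g^3=\min\{g^2,g^{-1}\}$. \eop

In both examples $|H_i(s)|<1$ at every active agent, so the large values found by (\ref{low}) belong to passive agents. For fixed gains and $m=\lfloor n/2\rfloor$, a passive agent can reach a value of order $n$ while averaging numbers in $[-1,1]$. For $2\le m\le n$, the worst-case peak stays bounded as $n\to\infty$ if and only if $\gamma/\alpha^2$ grows at least as fast as $(mn)^2$. For $m=1$, the nominal tuning $\alpha=\gamma=1$ is, in order of magnitude, the worst one.

\subsection{Convergence Analysis of a Relay Protocol}

The lever is formed by the integrators of the passive agents. We therefore let these agents simply diffuse both variables, as followers do in containment control \cite{ji}:
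\begin{equation}
\dot x_i=-\alpha(Lx)_i,\quad \dot\xi_i=-\alpha(L\xi)_i\qquad(k_i=0). \label{r1}
\end{equation}
The active agents use
\begin{equation}
\begin{aligned}
k_i\dot x_i&=-\alpha(Lx)_i+(L\xi)_i-\alpha\sum_{i\sim h}(x_i-c_h),\\
k_i\dot\xi_i&=-\gamma(Lx)_i .
\end{aligned}\label{r2}
\end{equation}
The messages are unchanged, and so is the law of an agent with exactly one input. We rescale $t$ and $\xi$ as in (\ref{sys}). Identity (\ref{lyap}) is no longer available. Instead, we eliminate the passive agents by a frequency-dependent Kron reduction (see \cite{dorfler} for the static one).

Let $\mathcal A$ be the set of active agents, and let $s\notin(-\infty,0]$. Each $v\in\mathbb C^{\mathcal A}$ has a unique extension $u\in\mathbb C^n$ such that $(sI+L)u$ vanishes at the passive agents. Define $(\Lambda(s)v)_i=(Lu)_i/k_i$ for $i\in\mathcal A$. For the solution from rest, $H_{\mathcal A}\triangleq s\hat x_{\mathcal A}$ satisfies
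\begin{equation}
Z(s)H_{\mathcal A}=\bar c,\quad Z(s)\triangleq(s+1)I+\Lambda+g^2\Lambda^2/s, \label{Z}
\end{equation}
where $\bar c_i=b_i/k_i\in[-1,1]$.

We first locate the numerical range of $\Lambda$. For $p\ge2$, let
\[
J(z)=|z|^{p-2}\bar z,\qquad \varphi=\arcsin(1-2/p).
\]
An inequality of Liskevich and Perelmuter \cite{lp} states that $(z-z')(J(z)-J(z'))$ lies in the sector $|\arg|\le\varphi$ for all $z,z'\in\mathbb C$. To see this, put $h=z-z'$. The product of $h$ and the derivative of $J$ at $\zeta$ in the direction $h$ has the form
\[
|\zeta|^{p-2}|h|^2\bigl(p/2+(p/2-1)e^{\imath\chi}\bigr),\qquad\chi\in\mathbb R.
\]
This lies in the sector, and so does its integral along the segment from $z'$ to $z$.

Put $\|v\|_{p,K}^p=\sum_{i\in\mathcal A}k_i|v_i|^p$. Summation by parts gives
\begin{align}
\Omega(v)&\triangleq\sum_{i\in\mathcal A}k_i(\Lambda v)_iJ(v_i)\nonumber\\
&=\sum_{\{i,j\}}(u_i-u_j)\bigl(J(u_i)-J(u_j)\bigr)+s\sum_{i\notin\mathcal A}|u_i|^p, \nonumber
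\end{align}
where $\{i,j\}$ ranges over the edges. Hence, if $\theta\triangleq\arg s\in[0,\pi-\varphi)$ and $\Omega(v)\neq0$, then
\begin{equation}
-\varphi\le\arg\Omega(v)\le\max\{\theta,\varphi\}. \label{cone}
\end{equation}

Next, we factor $Z$. For $\im s\ge0$, the number $1/4-g^2-g^2/s$ has a square root $w_1+\imath w_2$ with $w_1,w_2\ge0$. Let $z=1/2+w_1+\imath w_2$ and $\psi=\arg z\in[0,\pi/2)$. Since $z(1-z)=g^2(s+1)/s$,
\begin{equation}
\begin{gathered}
Z(s)=(s+1)(I+\nu_1\Lambda)(I+\nu_2\Lambda),\\
\nu_1=z/(s+1),\qquad \nu_2=g^2/(sz).
\end{gathered}\label{fact}
\end{equation}
Here $\arg\nu_1\in[-\theta,\psi]$ and $\arg\nu_2=-\theta-\psi$.

If in addition $\re s\le0$, then $w_2^2\le w_1^2+g^2-1/4$, so
\[
|z|^2\le2w_1^2+w_1+g^2\le\max\{2,4g^2\}(w_1+1/2)^2.
\]
In that case,
\begin{equation}
\psi\le\psi_0\triangleq\arccos\min\{1/\sqrt2,\,1/(2g)\}. \label{psi}
\end{equation}
These angles do not depend on the graph, which leads to the following result.

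\stmt{Theorem 2.} Consider (\ref{r1}) and (\ref{r2}) on a connected, undirected, unweighted graph, with any gains $\alpha,\gamma>0$ and $m\ge1$ constant inputs in $[-1,1]$. Then $x(t)\to\epsilon\one$ from every initial condition. Moreover, for every
\[
\kappa>\kappa_g\triangleq\tfrac12\bigl(1-\min\{1/\sqrt2,\,1/(2g)\}\bigr),
\]
the solution from rest satisfies
\begin{equation}
\sup_{t\ge0}\|x(t)\|_\infty\le C(g,\kappa)\,m^\kappa, \label{relay}
\end{equation}
where $C(g,\kappa)$ is independent of $n$, $m$, and the graph.

\pf By H\"older's inequality, if $\|v\|_{p,K}=1$, then
\begin{equation}
\|(I+\nu_j\Lambda)v\|_{p,K}\ge|1+\nu_j\Omega(v)|,\qquad j=1,2. \label{holder}
\end{equation}
First take $p=2$ and $0\le\theta\le\pi/2$. By (\ref{cone}), $\nu_j\Omega(v)$ lies in the sector $|\arg|\le\theta+\psi<\pi$, so it differs from $-1$. By (\ref{fact}), (\ref{holder}), and conjugation, $Z(s)$ is invertible for all $s\neq0$ with $\re s\ge0$.

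Suppose that such an $s$ were a closed-loop eigenvalue, with eigenvector $(x,\xi)$. Then $x$ and $\xi$ would be the extensions of $x_{\mathcal A}$ and $\xi_{\mathcal A}$, with $s\xi_{\mathcal A}=-g\Lambda x_{\mathcal A}$ and $Z(s)x_{\mathcal A}=0$. This forces $x=\xi=0$, a contradiction.

A null vector of the closed loop satisfies $Lx=0$ and $gL\xi=Kx$. Thus $x$ is constant with $\one\mT Kx=0$, and the kernel is spanned by $(0,\one)$. A vector mapped to $(0,\one)$ would satisfy $-gLx=K\one$, which contradicts $\one\mT L=0$. So zero is an algebraically simple eigenvalue. Finally, $x=\epsilon\one$, $\xi=g^{-1}L^\dagger(\epsilon K\one-b)$ is an equilibrium. This proves convergence.

For (\ref{relay}), we may assume $\kappa\le1/2$, because $\kappa_g<1/2$. Take $p=1/\kappa$. Then $\sin\varphi=1-2\kappa<\cos\psi_0$, so
\[
\eta\triangleq\tfrac12(\pi/2-\varphi-\psi_0)\in(0,\pi/8].
\]
Let $\Theta=\pi/2+\eta$ and $\pi/2\le\theta\le\Theta$. By (\ref{cone}) and (\ref{psi}), $\nu_j\Omega(v)$ lies in the sector
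\[
|\arg|\le\Theta+\psi_0+\varphi=\pi-\eta.
\]
The right side of (\ref{holder}) is therefore at least $\sin\eta$, and so is $|s+1|$. Hence $Z(s)$ is invertible, and for $i\in\mathcal A$,
\[
|H_{\mathcal A,i}(s)|\le\|Z(s)^{-1}\bar c\|_{p,K}\le B\triangleq m^\kappa/\sin^3\eta.
\]
The rational function $H_{\mathcal A,i}$ thus has no nonzero pole with $|\arg s|\le\Theta$. It is bounded on the rays $\arg s=\pm\Theta$, so it has no pole at $0$ or $\infty$ either. By the maximum modulus principle, $|H_{\mathcal A,i}|\le B$ on the whole sector.

For $t>0$, let $\Gamma$ consist of the arc $|s|=1/t$, $|\arg s|\le\Theta$, and the rays $\arg s=\pm\Theta$, $|s|\ge1/t$. Laplace inversion along $\Gamma$ gives
\begin{align*}
|x_i(t)|&\le\frac B{2\pi}\int_\Gamma|e^{st}|\frac{|\mathrm ds|}{|s|}\\
&\le B\Bigl(e+\frac1\pi\int_1^\infty e^{-\sigma\sin\eta}\frac{\dd\sigma}\sigma\Bigr).
\end{align*}
This proves (\ref{relay}) for the active agents. By the maximum principle for (\ref{r1}), every passive state stays in the convex hull of $0$ and the past active states, so it obeys the same bound. \eop

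For the nominal gains, $\kappa_g=1/4$. For $\alpha^2\ge2\gamma$, $\kappa_g=(2-\sqrt2)/4<0.147$. With fixed gains and a fixed number of inputs, the peak is bounded however many passive agents join the network.

\subsection{Concluding Remarks}

We found the order of the worst-case peak of the active--passive protocol, from rest and under constant inputs, for all $1\le m\le n$ and all gains. We also showed that its growth with $n$ disappears when the passive agents relay the integral variable instead of integrating. We have not shown that the exponent $\kappa_g$ is optimal, and we have not compared the convergence rates of the two protocols. Both questions remain open here, as does the case of time-varying inputs.

\begin{thebibliography}{99}

\bibitem{fyl}
R. A. Freeman, P. Yang, and K. M. Lynch, ``Stability and Convergence Properties of Dynamic Average Consensus Estimators,'' \textit{Proc. IEEE Conf. on Decision and Control}, 2006.

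\bibitem{kia}
S. S. Kia, B. Van Scoy, J. Cort\'es, R. A. Freeman, K. M. Lynch, and S. Mart\'inez, ``Tutorial on Dynamic Average Consensus: The Problem, Its Applications, and the Algorithms,'' arXiv:1803.04628, 2018.

\bibitem{yucelen}
T. Yucelen, ``On Networks with Active and Passive Agents,'' arXiv:1405.1480, 2014.

\bibitem{lyons}
R. Lyons and S. Oveis Gharan, ``Sharp Bounds on Random Walk Eigenvalues via Spectral Embedding,'' \textit{Int. Math. Res. Notices}, 2018.

\bibitem{peterson}
J. D. Peterson et al., ``Active-Passive Dynamic Consensus Filters with Reduced Information Exchange and Time-Varying Agent Roles,'' \textit{IEEE Trans. Control Systems Technology}, 2020.

\bibitem{arabi}
E. Arabi, D. Panagou, and T. Yucelen, ``Adaptive Active-Passive Networked Multiagent Systems,'' arXiv:2010.02412, 2020.

\bibitem{chung}
Y.-F. Chung and S. S. Kia, ``Dynamic Active Average Consensus and its Application in Containment Control,'' arXiv:2008.05722, 2020.

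\bibitem{wang}
J. Wang and N. Elia, ``Control Approach to Distributed Optimization,'' \textit{Proc. Allerton Conf.}, 2010.

\bibitem{simpson}
J. W. Simpson-Porco, B. K. Poolla, N. Monshizadeh, and F. D\"orfler, ``Input-Output Performance of Linear-Quadratic Saddle-Point Algorithms with Application to Distributed Resource Allocation Problems,'' arXiv:1803.02182, 2018.

\bibitem{droge}
G. Droge, H. Kawashima, and M. Egerstedt, ``Continuous-time Proportional-Integral Distributed Optimization for Networked Systems,'' arXiv:1309.6613, 2013.

\bibitem{hansson}
J. Hansson and E. Tegling, ``Closed-Loop Design for Scalable Performance of Vehicular Formations,'' preprint, 2024.

\bibitem{gregorio}
F. Gregorio and D. Mugnolo, ``Bi-Laplacians on Graphs and Networks,'' arXiv:1712.07370, 2017.

\bibitem{duren}
P. L. Duren, ``Theory of $H^p$ Spaces,'' \textit{Academic Press}, 1970.

\bibitem{ji}
M. Ji, G. Ferrari-Trecate, M. Egerstedt, and A. Buffa, ``Containment Control in Mobile Networks,'' \textit{IEEE Trans. Automatic Control}, vol. 53, 2008.

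\bibitem{dorfler}
F. D\"orfler and F. Bullo, ``Kron Reduction of Graphs with Applications to Electrical Networks,'' \textit{IEEE Trans. Circuits and Systems I}, vol. 60, 2013.

\bibitem{lp}
V. A. Liskevich and M. A. Perelmuter, ``Analyticity of Submarkovian Semigroups,'' \textit{Proc. Amer. Math. Soc.}, vol. 123, 1995.

\end{thebibliography}
\end{document}
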